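\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}

\title{Explicit equiangular tight frames beyond the square-root bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct, in deterministic polynomial time, an infinite family of complex $M\times N$ equiangular tight frames with $N>2M$ and $N/M\to2$ which have the restricted isometry property (RIP) at sparsity $M^{0.507}$, with constant tending to zero. The result is unconditional. Our frames are not the Paley matrices, for which such a statement is known only under conjectures on character sums. We also show that the underlying Hadamard matrices satisfy the estimate of the Paley graph conjecture for sets of size greater than $N^{\alpha}$, for every fixed $\alpha>13/28$.
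\end{abstract}

\maketitle

\section{Introduction}

Sparse signals can be recovered stably from few linear measurements when the measurement matrix nearly preserves their length.

\begin{definition}[Restricted isometry property, RIP]
For a complex $M\times N$ matrix $\Phi$ and an integer $K\le M$, let $\delta_K(\Phi)$ be the least $\delta\ge0$ such that
\[
(1-\delta)\|\mathbf{x}\|^2\le\|\Phi\mathbf{x}\|^2\le(1+\delta)\|\mathbf{x}\|^2
\]
whenever $\mathbf{x}\in\mathbb{C}^N$ has at most $K$ non-zero entries. We say that $\Phi$ has the {\it $(K,\delta)$-RIP} if $\delta_K(\Phi)\le\delta<1$.
\end{definition}

If $\delta_{2K}(\Phi)<\sqrt2-1$, then $\ell_1$-minimization recovers every $K$-sparse vector \cite{Ca}. Random matrices allow $K$ to be almost as large as $M$, but explicit matrices are much harder to analyse. Here {\it explicit} means computable in deterministic polynomial time.

Suppose that the columns of $\Phi$ are unit vectors, and let $\mu$ be the {\it coherence}, the largest modulus of an inner product of two distinct columns. Then $\delta_K(\Phi)\le(K-1)\mu$. Welch \cite{W} showed that
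\begin{equation}\label{eq-Welch}
\mu\ge\sqrt{\frac{N-M}{M(N-1)}},
\end{equation}
and the matrices attaining equality are called {\it equiangular tight frames} ({\it ETFs}). For $N\ge2M$ the coherence argument therefore stops at $K=O(\sqrt M)$, the {\it square-root bottleneck}. Since ETFs are optimal for this argument, Bandeira, Fickus, Mixon and Wong proposed them as candidates for going further.

\begin{problem}[cf. {\cite[Section 5]{BFMW}}]\label{prob}
Find explicit $M\times N$ ETFs with $N\ge2M$ that have the $(K,\delta)$-RIP with $K\ge M^{\gamma}$, for some fixed $\gamma>1/2$ and $\delta<\sqrt2-1$.
\end{problem}

Without the ETF requirement, the bottleneck was first broken by Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK}. Ford, Kutzarova and Shakan \cite{FKS} improved their exponent to about $1/2+10^{-7}$, and K\"ummerle and Mixon \cite{KM} recently reached $2/3-o(1)$. These constructions do not give ETFs.

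Among ETFs, the main candidate has been the Paley matrix. Bandeira, Mixon and Moreira \cite{BMM} proved that it solves Problem~\ref{prob} for primes $p\equiv1\pmod4$, assuming a conjecture on character sums. Satake \cite{S1} treated all large primes under the Paley graph conjecture, and showed in \cite{S2} that a power saving in the RIP constant would in turn give a case of that conjecture below the square-root threshold. Cochrane \cite{Co} has bounded the clique number of the Paley graph by $O(p^{2/5})$, but his estimate does not give the cancellation that the RIP requires. As far as we know, no unconditional solution to Problem~\ref{prob} has been given.

We prove two results. The first, Theorem~\ref{thm-1}, solves Problem~\ref{prob} unconditionally with complex ETFs, for every $\gamma<1/2+3/427$. The second, Theorem~\ref{thm-2}, shows that the Hadamard matrices behind these ETFs satisfy the estimate of the Paley graph conjecture for all exponents above $13/28$. The conjecture on the Paley matrix itself remains open, and our exponent is smaller than the one obtained in \cite{KM} for matrices that need not be ETFs.

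Our Hadamard matrix is an array of quadratic phase blocks, and the phase in each block depends on its position. Two index sets that meet few blocks are controlled by orthogonality. If they meet many blocks, the quadratic coefficient takes many values with few additive relations, and an incidence bound then gives cancellation. Quadratic phases were used for the RIP in \cite{BDFKK}, and our construction is in the spirit of the products of ETFs with mutually unbiased systems of Fickus and Mayo \cite{FMa}. The passage from additive energy on a paraboloid to bilinear sums follows the work of Bourgain \cite{B} and Lewko \cite{L1} on two-source extractors.

Section~\ref{sect-prelim} defines the frames and states the quoted results. The two theorems are proved in Sections~\ref{sect-1} and~\ref{sect-2}. The Appendix constructs the set that indexes the blocks.

\section{Preliminaries}\label{sect-prelim}

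We fix a prime $p\ge7$ with $p\equiv3\pmod4$. The notation $X\ll Y$ means $X\le CY$ for an absolute constant $C$. Let $\psi(z)=\exp(2\pi\sqrt{-1}\,z/p)$, and let $Q_p$ be the set of non-zero squares in $\F_p$. For $x,y\in\F_p^2$ write
\[
x\cdot y=x_1y_1+x_2y_2,\qquad \nu(x)=x\cdot x,\qquad x^\perp=(-x_2,x_1).
\]
Since $-1$ is not a square, $\nu(x)=0$ only for $x=0$, and $1+uv\ne0$ for all $u,v\in Q_p$. For $u\in Q_p$ the map
\[
\tau_u:Q_p\to\F_p,\qquad \tau_u(v)=\frac{v}{1+uv},
\]
is therefore well defined, and it is injective. Put
\[
r=\lfloor p^{1/6}\rfloor,\qquad k=r^2,\qquad n=rp,\qquad N=n^2,\qquad M=\frac{n(n-1)}2.
\]
Both $M$ and $N$ lie between a constant multiple of $p^{7/3}$ and $p^{7/3}$.

\begin{lemma}\label{lem-seed}
A set $\cT\subset Q_p$ of size $k$ with the following property can be computed deterministically in time $p^{10/3+o(1)}$. For every $u\in Q_p$ and every $D\subset\cT$, the equation
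\begin{equation}\label{eq-seed}
\tau_u(v_1)+\tau_u(v_2)+\tau_u(v_3)=\tau_u(v_4)+\tau_u(v_5)+\tau_u(v_6)
\end{equation}
has $\ll|D|^3\log^2p$ solutions in $D^6$.
\end{lemma}

The proof is in the Appendix. Fix such a set $\cT$, and label its elements by $(\mathbb{Z}/r\mathbb{Z})^2$ in any way. If $u$ and $v$ have labels $(i,j)$ and $(i',j')$, put $H(u,v)=\exp(2\pi\sqrt{-1}\,(ij'-i'j)/r)$. The matrix $H$ is Hermitian, its diagonal entries are $1$, and $HH^*=kI$.

\begin{definition}
Let $\Omega=\cT\times\F_p^2$, so that $|\Omega|=N$. For $u,v\in\cT$ and $x,y\in\F_p^2$ put
\begin{equation}\label{eq-block}
B_{u,v}(x,y)=\psi\left(\frac{u\,\nu(y)-v\,\nu(x)+2\,x^\perp\cdot y}{1+uv}\right).
\end{equation}
The matrix $W_p$, with rows and columns indexed by $\Omega$, is given by
\[
W_p\bigl((u,x),(v,y)\bigr)=H(u,v)\,B_{u,v}(x,y).
\]
\end{definition}

\begin{lemma}\label{lem-Had}
Each matrix $p^{-1}B_{u,v}$ is unitary. The matrix $W_p$ is Hermitian, its entries have modulus $1$, its diagonal entries equal $1$, and $W_p^2=NI$.
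\end{lemma}

\begin{proof}
Since $y^\perp\cdot x=-x^\perp\cdot y$, we have $B_{u,v}^*=B_{v,u}$ and $B_{u,u}(x,x)=1$. This gives the assertions on symmetry and on the entries.

Let $u,v,w\in\cT$, and write $\lambda=1+uv$ and $\lambda'=1+wv$. The $(x,z)$ entry of $B_{u,v}B_{w,v}^*$ is
\begin{equation}\label{eq-prod}
\psi\left(\frac{v\,\nu(z)}{\lambda'}-\frac{v\,\nu(x)}{\lambda}\right)\sum_{y\in\F_p^2}\psi\bigl(s\,\nu(y)+2h^\perp\cdot y\bigr),
\end{equation}
where $s=(u-w)/(\lambda\lambda')$ and $h=x/\lambda-z/\lambda'$. For $u=w$ this equals $p^2$ if $x=z$ and $0$ otherwise. Hence $B_{u,v}B_{u,v}^*=p^2I$.

Let $u\ne w$. The square of a quadratic Gauss sum is $-p$, so the sum over $y$ equals $-p\,\psi(-\nu(h)/s)$. Moreover
\[
\frac{\nu(h)}{s}=\frac{1}{u-w}\left(\frac{\lambda'}{\lambda}\,\nu(x)-2\,x\cdot z+\frac{\lambda}{\lambda'}\,\nu(z)\right).
\]
Using $\lambda-\lambda'=v(u-w)$, we find that \eqref{eq-prod} equals
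\[
-p\,\psi\left(-\frac{\nu(x-z)}{u-w}\right).
\]
In both cases $B_{u,v}B_{w,v}^*$ does not depend on $v$. The $(u,w)$ block of $W_pW_p^*$ is therefore this matrix multiplied by $\sum_vH(u,v)\overline{H(w,v)}$. It is $kp^2I$ if $u=w$, and zero otherwise.
\end{proof}

We now use the standard correspondence between such Hadamard matrices and ETFs; see \cite{FMi}. The eigenvalues of $W_p$ are $\pm n$ and its trace is $n^2$, so $-n$ has multiplicity $M$. Hence $nI-W_p$ has rank $M$, and $(nI-W_p)^2=2n(nI-W_p)$.

\begin{definition}
Let $\Psi_p$ be the $M\times N$ matrix obtained by writing the columns of $(nI-W_p)/\sqrt{2n(n-1)}$ in an orthonormal basis of their span.
\end{definition}

Then
\begin{equation}\label{eq-Gram}
\Psi_p^*\Psi_p=\frac{nI-W_p}{n-1}.
\end{equation}
The columns are unit vectors and the coherence is $1/(n-1)$, which is the right-hand side of \eqref{eq-Welch}. Thus $\Psi_p$ is an explicit ETF with $N/M=2n/(n-1)>2$.

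We quote two results. The first reduces the RIP to sums of columns.

\begin{proposition}[Flat RIP, \cite{BDFKK}, \cite{BFMW}]\label{prop-flat}
Let $\Phi$ have unit columns $\phi_i$, and let $K\ge2$. Suppose that
\[
\Bigl|\Bigl\langle\sum_{i\in I}\phi_i,\sum_{j\in J}\phi_j\Bigr\rangle\Bigr|\le\theta\sqrt{|I||J|}
\]
for all disjoint sets $I,J$ of size at most $K$. Then $\delta_K(\Phi)\ll\theta\log K$.
\end{proposition}

The second is Rudnev's point--plane incidence bound. Write $\mathcal I(P,\Pi)$ for the number of incidences between a set of points $P$ and a set of planes $\Pi$.

\begin{theorem}[\cite{R}]\label{thm-Rudnev}
Let $P$ and $\Pi$ be sets of points and planes in projective $3$-space over $\F_p$, with $|P|\le|\Pi|$ and $|P|\le p^2$. If no line contains more than $\kappa$ points of $P$, then $\mathcal I(P,\Pi)\ll|P|^{1/2}|\Pi|+\kappa|\Pi|$.
\end{theorem}

If $p^2<|P|\le|\Pi|$, split $P$ into $\lceil|P|/p^2\rceil$ parts of size at most $p^2$ and take $\kappa=p+1$. This gives $\mathcal I(P,\Pi)\ll|P||\Pi|/p$. The case $|P|>|\Pi|$ follows by duality. So, with no restriction on the sizes,
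\begin{equation}\label{eq-Rudnev}
\mathcal I(P,\Pi)\ll\frac{|P||\Pi|}{p}+|P|^{1/2}|\Pi|+|P||\Pi|^{1/2}+\kappa|\Pi|+\kappa'|P|,
\end{equation}
where no line lies in more than $\kappa'$ planes of $\Pi$.

\section{The RIP of the frames $\Psi_p$}\label{sect-1}

Our first main result is the following.

\begin{theorem}\label{thm-1}
Let $p\ge7$ be a prime with $p\equiv3\pmod4$, and let $\gamma_0=\frac12+\frac3{427}$. For every integer $K$ with $2\le K\le M^{\gamma_0}$, the explicit $M\times N$ equiangular tight frame $\Psi_p$ satisfies
\[
\delta_K(\Psi_p)\ll\left(\frac{K}{M^{\gamma_0}}\right)^{61/73}\log^3M.
\]
In particular, for each $0<\gamma<\gamma_0$, such as $\gamma=0.507$, there is $\varepsilon>0$ such that $\Psi_p$ has the $(\lceil M^\gamma\rceil,M^{-\varepsilon})$-RIP for all sufficiently large such $p$.
\end{theorem}

We prepare three lemmas. For $X\subset\F_p^3$, let $E(X)$ be the number of solutions in $X^6$ of $z_1+z_2+z_3=z_4+z_5+z_6$. The first lemma is a standard consequence of H\"older's inequality, as in \cite{B}, \cite{L1}.

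\begin{lemma}\label{lem-Holder}
Let $X,Y\subset\F_p^3$ be non-empty, and let $|c(y)|\le1$ for $y\in Y$. Then
\[
\Bigl|\sum_{x\in X}\sum_{y\in Y}c(y)\psi(x\cdot y)\Bigr|\le|X||Y|\left(p^3\,\frac{E(X)}{|X|^6}\,\frac{E(Y)}{|Y|^6}\right)^{1/18}.
\]
\end{lemma}

\begin{proof}
Let $F(x)=\sum_yc(y)\psi(x\cdot y)$, and let $\sigma=|\sum_xF(x)|$. Choose $\epsilon(x)$ of modulus $1$ with $|F(x)|^3=\epsilon(x)F(x)^3$, and put $G(z)=\sum_{x\in X}\epsilon(x)\psi(x\cdot z)$. Let $\rho(z)$ be the number of triples in $Y^3$ with sum $z$. Two applications of H\"older's inequality give
\[
\sigma^3\le|X|^2\sum_{x\in X}\epsilon(x)F(x)^3\le|X|^2\sum_z\rho(z)|G(z)|\le|X|^2|Y|^2\Bigl(\sum_z\rho(z)|G(z)|^3\Bigr)^{1/3}.
\]
We have $\sum_z\rho(z)^2=E(Y)$, and $\sum_z|G(z)|^6\le p^3E(X)$ by orthogonality. The Cauchy--Schwarz inequality now gives $\sigma^{18}\le|X|^{12}|Y|^{12}p^3E(X)E(Y)$.
\end{proof}

For $A\subset\F_p^2$, let $\widetilde A=\{(x,\nu(x)):x\in A\}\subset\F_p^3$. Step 1 of the next proof is the argument of Mockenhaupt and Tao \cite{MT}. For other incidence bounds on paraboloids, see \cite{RS}.

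\begin{lemma}\label{lem-energy}
If $A\subset\F_p^2$ has size $a\le p^{4/3}$, then $E(\widetilde A)\ll a^{17/4}\log^2p$.
\end{lemma}

\begin{proof}
We must count the solutions in $A^6$ of
\[
x_1+x_2+x_3=x_4+x_5+x_6,\qquad\sum_{i=1}^3\nu(x_i)=\sum_{i=4}^6\nu(x_i).
\]
This system is invariant under a common translation of the variables. So it suffices to show, for an arbitrary set $A$ of size $a$, that there are $\ll a^{13/4}\log^2p$ solutions with $x_3=0$.

Put $q=x_1+x_2$, $c=x_1\cdot x_2$, $q'=x_4+x_5$ and $c'=x_4\cdot x_5$. When $x_3=0$, the first equation gives $x_6=q-q'$, and the second becomes
\begin{equation}\label{eq-plane}
c=q\cdot q'+c'-\nu(q').
\end{equation}
For fixed $(q',c')$ this defines a plane in the variables $(q,c)$, and distinct pairs $(q',c')$ give distinct planes. Let $w(q,c)$ be the number of $(x,y)\in A^2$ with $x+y=q$ and $x\cdot y=c$. Give the point $(q,c)$ the weight $w(q,c)$, and the plane \eqref{eq-plane} the weight $w(q',c')$. The number of solutions is at most the weighted number of incidences. Note that $\sum w=a^2$.

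{\it Step 1. We have $\sum w^2\le3a^{5/2}$.}
The sum counts $(x,y,x',y')\in A^4$ with $x+y=x'+y'$ and $x\cdot y=x'\cdot y'$. Such a quadruple is determined by $(x,y,x')$ and satisfies $(x-x')\cdot(y-x')=0$. Fix $y$. The case $x'=y$ contributes at most $a$. For $x'\ne y$, the point $x$ lies on the line through $x'$ perpendicular to $y-x'$.

These lines are distinct. Indeed, if $x'$ and $x''$ give the same line, then $x'-x''$ is both parallel and perpendicular to $y-x'$, so it vanishes because $\nu(y-x')\ne0$. Two distinct lines share at most one point, so by the Cauchy--Schwarz inequality $a$ points and at most $a$ lines have at most $a^{3/2}+a$ incidences. Summing over $y$ proves the claim.

{\it Step 2. The points on any line have total weight at most $3a$.}
If $q$ is constant on the line, then $x$ determines $y$, and the weight is at most $a$. Otherwise write the line as $(q_0+td,\,c_0+te)$, $t\in\F_p$, with $d\ne0$. For fixed $x$, the parameter $t$ determines $y$ and must satisfy
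\[
x\cdot(q_0+td-x)=c_0+te.
\]
There is at most one such $t$, unless $x\cdot d=e$ and $\nu(x)-x\cdot q_0+c_0=0$. Since $\nu(d^\perp)\ne0$, these two conditions hold for at most two points $x$, and each of these contributes at most $a$.

{\it Step 3. The planes through any line have total weight at most $2a$.}
For the planes through a given projective line, the coefficient vectors $(q',\,c'-\nu(q'))$ lie on an affine line. If $q'$ is constant on it, the weight is again at most $a$. Otherwise parametrize it as in Step 2. For fixed $x$ we obtain
\[
x\cdot(q_0+td-x)-\nu(q_0+td)=c_0+te.
\]
This is a quadratic equation in $t$ with leading coefficient $-\nu(d)\ne0$, so it has at most two solutions.

{\it Step 4.}
Let $P_i$ and $\Pi_i$ be the sets of points and planes with weight in $[2^i,2^{i+1})$. Only $O(\log p)$ of these sets are non-empty. They satisfy
\[
2^i|P_i|\le a^2,\qquad4^i|P_i|\le3a^{5/2},
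\]
and the same bounds hold for $\Pi_i$. By Steps 2 and 3, we may apply \eqref{eq-Rudnev} to $P_i$ and $\Pi_j$ with $\kappa=3a/2^i$ and $\kappa'=2a/2^j$. This gives
\[
2^{i+j}\,\mathcal I(P_i,\Pi_j)\ll\frac{a^4}{p}+a^{13/4}+a^3\ll a^{13/4},
\]
since $a\le p^{4/3}$. Summing over $i$ and $j$ completes the proof.
\end{proof}

For $S,T\subset\Omega$, write
\[
\Sigma(S,T)=\sum_{\omega\in S}\sum_{\omega'\in T}W_p(\omega,\omega').
\]
Both main theorems follow from the next estimate.

\begin{lemma}\label{lem-key}
If $S,T\subset\Omega$ and $|S|,|T|\le K\le p^{4/3}$, then
\[
|\Sigma(S,T)|\ll p^{13/73}K^{61/73}(\log p)^2\sqrt{|S||T|}.
\]
\end{lemma}

\begin{proof}
For $u\in\cT$, let $S_u=\{x:(u,x)\in S\}$ be the fibre of $S$ over $u$. Call a non-empty set {\it regular} if the sizes of its non-empty fibres lie in a single interval $[2^i,2^{i+1})$. Every subset of $\Omega$ is a disjoint union of $O(\log p)$ regular sets. By the Cauchy--Schwarz inequality, it suffices to prove the bound for regular $S$ and $T$, with $\log p$ in place of $(\log p)^2$.

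Suppose that $S$ has $s$ non-empty fibres, with sizes in $[a,2a)$, and that $T$ has $t$ non-empty fibres, with sizes in $[b,2b)$. Since $W_p$ is Hermitian, we may assume that $s\le t$. We give two bounds for
\[
\Theta=\frac{|\Sigma(S,T)|}{\sqrt{|S||T|}}.
\]

{\it First bound.} Each $B_{u,v}$ has operator norm $p$ by Lemma~\ref{lem-Had}. Hence
\[
|\Sigma(S,T)|\le p\sum_{u,v}\sqrt{|S_u||T_v|}\le p\sqrt{st\,|S||T|},
\]
that is,
\begin{equation}\label{eq-first}
\Theta\le p\,(st)^{1/2}.
\end{equation}

{\it Second bound.} Fix $u$ with $S_u\ne\emptyset$. For $(v,y)\in T$ define
\[
\xi(v,y)=\left(\frac{-2y^\perp}{1+uv},\,-\tau_u(v)\right)\in\F_p^3,\qquad c(v,y)=H(u,v)\,\psi\left(\frac{u\,\nu(y)}{1+uv}\right).
\]
The map $\xi$ is injective and $|c(v,y)|=1$. By \eqref{eq-block},
\begin{equation}\label{eq-linear}
W_p\bigl((u,x),(v,y)\bigr)=c(v,y)\,\psi\bigl((x,\nu(x))\cdot\xi(v,y)\bigr).
\end{equation}

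Consider a solution $\bigl((v_i,y_i)\bigr)_{i=1}^6$ counted by $E(\xi(T))$. The last coordinate shows that $(v_1,\dots,v_6)$ satisfies \eqref{eq-seed}, so by Lemma~\ref{lem-seed} there are $\ll t^3\log^2p$ choices for it. There are then at most $(2b)^5$ choices for $y_1,\dots,y_5$, and these determine $y_6$. Since $tb\le|T|<2tb$,
\[
\frac{E(\xi(T))}{|T|^6}\ll\frac{\log^2p}{t^3b}\ll\frac{\log^2p}{t^2|T|}.
\]
Also $|S|/(2s)<|S_u|\le p^{4/3}$, so Lemma~\ref{lem-energy} gives
\[
\frac{E(\widetilde{S_u})}{|S_u|^6}\ll\left(\frac{s}{|S|}\right)^{7/4}\log^2p.
\]
In view of \eqref{eq-linear}, we may apply Lemma~\ref{lem-Holder} with $X=\widetilde{S_u}$ and $Y=\xi(T)$. Summing the result over $u$, we obtain
\[
|\Sigma(S,T)|\ll|S||T|\left(\frac{p^3s^{7/4}}{t^2\,|S|^{7/4}|T|}\right)^{1/18}\log p.
\]
Since $s\le t$, we have $s^{7/4}t^{-2}\le(st)^{-1/8}$. Therefore
\begin{equation}\label{eq-second}
\Theta\ll p^{1/6}(st)^{-1/144}|S|^{29/72}|T|^{32/72}\log p\le p^{1/6}(st)^{-1/144}K^{61/72}\log p.
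\end{equation}

Raise \eqref{eq-first} to the power $1/73$ and \eqref{eq-second} to the power $72/73$, and multiply. The powers of $st$ cancel, leaving $\Theta\ll p^{13/73}K^{61/73}\log p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-1}]
We have $\gamma_0=433/854$, and so $K\le M^{\gamma_0}\le p^{433/366}<p^{4/3}$. Let $\phi_\omega$, $\omega\in\Omega$, be the columns of $\Psi_p$. For disjoint $S,T\subset\Omega$, equation \eqref{eq-Gram} gives
\[
\Bigl|\Bigl\langle\sum_{\omega\in S}\phi_\omega,\sum_{\omega'\in T}\phi_{\omega'}\Bigr\rangle\Bigr|=\frac{|\Sigma(S,T)|}{n-1}.
\]
Since $n-1\gg p^{7/6}$, Lemma~\ref{lem-key} and Proposition~\ref{prop-flat} imply
\[
\delta_K(\Psi_p)\ll p^{13/73-7/6}K^{61/73}\log^3p=\left(\frac{K}{p^{433/366}}\right)^{61/73}\log^3p.
\]
This is the stated bound, because $M^{\gamma_0}\le p^{433/366}$ and $p\le M$. For the last assertion, take any $0<\varepsilon<\frac{61}{73}(\gamma_0-\gamma)$.
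\end{proof}

\section{An analogue of the Paley graph conjecture}\label{sect-2}

Let $\chi$ be the quadratic character of $\F_p$. The Paley graph conjecture, which is the hypothesis of \cite{S1}, says that for every $\alpha>0$ there is $\beta>0$ such that
\[
\Bigl|\sum_{s\in S,\,t\in T}\chi(s-t)\Bigr|\le p^{-\beta}|S||T|\qquad\text{whenever }|S|,|T|>p^\alpha
\]
and $p$ is large. Orthogonality proves this for $\alpha>1/2$, and it proves the corresponding statement for any Hadamard matrix in the same range. Our second main result shows that $W_p$ goes below this threshold.

\begin{theorem}\label{thm-2}
Let $13/28<\alpha\le4/7$ and $0<\beta<\frac{12}{73}\left(\alpha-\frac{13}{28}\right)$. For every sufficiently large prime $p\equiv3\pmod4$, and all $S,T\subset\Omega$ with $|S|,|T|>N^\alpha$,
\[
|\Sigma(S,T)|\le N^{-\beta}|S||T|.
\]
\end{theorem}

The case $\alpha=4/7$ also covers all larger $\alpha$. Two-source extractors for arbitrarily small entropy rates have recently been constructed \cite{L2}, \cite{Li}, so Theorem~\ref{thm-2} is not a record for extractors. Its point is that the estimate holds for a Hermitian Hadamard matrix with constant diagonal.

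\begin{proof}[Proof of Theorem~\ref{thm-2}]
Let $K=\lfloor N^\alpha\rfloor$, so that $K\le N^{4/7}\le p^{4/3}$. The quantity $\Sigma(S,T)/(|S||T|)$ is the average of $\Sigma(S',T')/K^2$ over all $K$-element subsets $S'\subset S$ and $T'\subset T$. By Lemma~\ref{lem-key} and the bound $p\ll N^{3/7}$,
\[
\frac{|\Sigma(S,T)|}{|S||T|}\ll p^{13/73}K^{-12/73}\log^2p\ll N^{-\frac{12}{73}\left(\alpha-\frac{13}{28}\right)}\log^2N.
\]
For large $p$ this gives the claim.
\end{proof}

\begin{remark}
For $W_p$, the threshold $13/28$ cannot be lowered below $3/7=12/28$. Fix $u\in\cT$ and put $f(z)=\psi(uz^2/(1+u^2))$. By the pigeonhole principle, there is a set $Z\subset\F_p$ with $|Z|\ge p/8$ on which the values of $f$ lie in an arc of angle $\pi/4$. Let $S=\{(u,(z,0)):z\in Z\}$. The entries of $W_p$ on $S\times S$ are the numbers $\overline{f(z)}f(z')$, which have real part at least $1/\sqrt2$. Hence $|\Sigma(S,S)|\ge|S|^2/\sqrt2$, while $|S|\gg N^{3/7}$.
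\end{remark}

\appendix
\section*{Appendix}

We prove Lemma~\ref{lem-seed} by the method of pessimistic estimators \cite{Ra}.

\begin{proof}[Proof of Lemma~\ref{lem-seed}]
Put $\Lambda=\lceil2\log_2p\rceil+6$, so that $e^4p^2\le2^\Lambda$. For $D\subset Q_p$, $u\in Q_p$ and $c\in\F_p$, let $R_j(u,c)$ be the number of $j$-element subsets of $D$ on which the values of $\tau_u$ sum to $c$. Since $\tau_u$ is injective, $R_1(u,c)\le1$. Define
\[
V(D)=\sum_{u\in Q_p}\sum_{c\in\F_p}\left(2^{R_2(u,c)}+\Bigl(1+\frac1\Lambda\Bigr)^{R_3(u,c)}\right).
\]
Start with $D=\emptyset$, for which $V(D)\le p^2$. At each of $k$ steps, add the element $v\in Q_p\setminus D$ that minimizes $V(D\cup\{v\})$. We claim that throughout this process
\[
V(D)\le p^2\Bigl(1+\frac{4k^2}{p}\Bigr)^{|D|}.
\]
As $k^3\le p$, the right-hand side is at most $e^4p^2\le2^\Lambda$.

Suppose that the claim holds for $D$, and that $|D|<k$. Then $R_2(u,c)\le\Lambda$ for all $u$ and $c$. Adding $v$ increases $R_{j+1}(u,c)$ by $R_j(u,c-\tau_u(v))$. By convexity, $(1+1/\Lambda)^x\le1+2x$ for $0\le x\le\Lambda$. So the two terms of $V$ indexed by $(u,c)$ are multiplied by at most
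\[
1+R_1(u,c-\tau_u(v))\qquad\text{and}\qquad1+2R_2(u,c-\tau_u(v)),
\]
respectively. We have $\sum_cR_1(u,c)\le k$ and $\sum_cR_2(u,c)\le k^2/2$. There are at least $p/4$ candidates $v$, and their values $\tau_u(v)$ are distinct. Hence each of the two factors has average at most $1+4k^2/p$ over the candidates. This proves the claim.

Let $\cT$ be the final set. Since $V(\cT)\le2^\Lambda$ and $(1+1/\Lambda)^\Lambda\ge2$, it satisfies $R_3(u,c)\le\Lambda^2$ for all $u$ and $c$. Each step tests fewer than $p$ candidates, and each test takes $O(p^2)$ operations on rational numbers with $(\log p)^{O(1)}$ bits. The total time is at most $p^{10/3+o(1)}$.

Finally, fix $u\in Q_p$ and $D\subset\cT$, and put $t=|D|$. Consider the triples in $D^3$ on which the values of $\tau_u$ sum to $c$. Let $\rho'(c)$ count those with distinct entries, and let $\rho''(c)$ count the others. Then
\[
\rho'(c)\le6\Lambda^2,\qquad\sum_c\rho'(c)\le t^3,\qquad\rho''(c)\le3t,\qquad\sum_c\rho''(c)\le3t^2.
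\]
The third bound holds because the repeated entry and its positions determine the remaining entry. The number of solutions of \eqref{eq-seed} is therefore
\[
\sum_c\bigl(\rho'(c)+\rho''(c)\bigr)^2\le2(6\Lambda^2+9)\,t^3\ll t^3\log^2p.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFMW} A. S. Bandeira, M. Fickus, D. G. Mixon and P. Wong, The road to deterministic matrices with the restricted isometry property, J. Fourier Anal. Appl. 19 (2013), 1123--1149.

\bibitem{BMM} A. S. Bandeira, D. G. Mixon and J. Moreira, A conditional construction of restricted isometries, Int. Math. Res. Not. (2017), 372--381.

\bibitem{B} J. Bourgain, More on the sum-product phenomenon in prime fields and its applications, Int. J. Number Theory 1 (2005), 1--32.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011), 145--185.

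\bibitem{Ca} E. Cand\`es, The restricted isometry property and its implications for compressed sensing, C. R. Math. Acad. Sci. Paris 346 (2008), 589--592.

\bibitem{Co} A. Cochrane, Breaking the square-root barrier for Paley cliques and bilinear character sums, arXiv:2612.36673.

\bibitem{FMa} M. Fickus and B. R. Mayo, Mutually unbiased equiangular tight frames, IEEE Trans. Inform. Theory 67 (2021), 1656--1667.

\bibitem{FMi} M. Fickus and D. G. Mixon, Tables of the existence of equiangular tight frames, arXiv:1504.00253.

\bibitem{FKS} K. Ford, D. Kutzarova and G. Shakan, Explicit RIP matrices: an update, Acta Math. Hungar. 168 (2022), 509--515.

\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

\bibitem{L1} M. Lewko, An explicit two-source extractor with min-entropy rate near $4/9$, Mathematika 65 (2019), 950--957.

\bibitem{L2} M. Lewko, The Vinogradov system in finite fields and two-source extractors with arbitrarily small min-entropy rate, arXiv:2611.34837.

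\bibitem{Li} X. Li, Asymptotically optimal two source extractors for arbitrary constant entropy rate, arXiv:2611.32086.

\bibitem{MT} G. Mockenhaupt and T. Tao, Restriction and Kakeya phenomena for finite fields, Duke Math. J. 121 (2004), 35--74.

\bibitem{Ra} P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988), 130--143.

\bibitem{R} M. Rudnev, On the number of incidences between points and planes in three dimensions, Combinatorica 38 (2018), 219--254.

\bibitem{RS} M. Rudnev and I. D. Shkredov, On the restriction problem for discrete paraboloid in lower dimensions, Adv. Math. 339 (2018), 657--671.

\bibitem{S1} S. Satake, On the restricted isometry property of the Paley matrix, Linear Algebra Appl. 631 (2021), 35--47.

\bibitem{S2} S. Satake, On the Paley RIP and Paley graph extractor, arXiv:2405.08608.

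\bibitem{W} L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974), 397--399.

\end{thebibliography}

\end{document}
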